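# THE STATE UNDER PARTIAL OBSERVATION: A MEMORY DICHOTOMY FOR ADDITIVE GAUSSIAN NOISE AT GENERIC SENSOR VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A solver that sees a noisy system through a sensor must carry a summary of its readings. A linear system has a summary of fixed size, and we ask which other systems do. We consider $X_{t+1}=F(X_t)+\xi_{t+1}$, $Y_t=h(X_t)+\sqrt\tau\,v_t$ with Gaussian noises. The maps $F$ and $h$ are continuous with linear growth, and $F$ is onto with preimages of linear growth. Neither map need be injective, and the process noise may be singular.

Call the system *Gaussian of finite order* if the signal $h(X_t)$ is a Gaussian process from every initial state and the noiseless rollouts $h\circ F^j$ span a finite-dimensional space. For every other system and all but countably many $\tau$, we prove that a continuous statistic of $T$ readings that is sufficient for the initial state has at least $T$ coordinates. Conversely, a Gaussian system of finite order has a statistic of fixed size if its noise eventually reaches every state. For nonsingular process noise, the condition says that the observed part of the system is linear.

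If $F$ is also bi-Lipschitz and a coordinate of $h$ has null level sets, the lower bound holds for the exact filter under a generic prior. Examples show that exceptional variances and exceptional priors both occur.

## 1 INTRODUCTION

Some systems let a long record of measurements be replaced by a few numbers at no loss. For a planar point mass pushed by Gaussian gusts and seen through a noisy position sensor, the filter of Kalman (1960) keeps four numbers from the record, whatever its length. If the position sensor becomes a range finder, or the mass becomes a pendulum, practice turns to approximations. The size of the smallest exact summary is the state that a planner must carry from one reading to the next. It is also the width that a recurrent network needs in order to be an exact filter.

Anonymous (2027) compute the corresponding quantity for a deterministic program. They show that the rank of a cross-Hessian measures the *interface* through which one block of inputs reaches the rest, and they find small nonlinear interfaces in rollouts and physical formulas. They leave transition kernels open, and name the information state of Subramanian et al. (2022) as the nearest notion there. This paper takes their instrument to partially observed systems with additive Gaussian noise, where it meets the classical question of which systems have finite-dimensional filters.

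Our answer is a dichotomy. Assume the growth and surjectivity hypothesis of Section 2, and assume that the noise eventually reaches every state. Either a fixed number of linear statistics is sufficient for the initial state, or, at all but countably many sensor variances, a continuous sufficient statistic needs at least one coordinate per reading. In the second case a scalar record cannot be shortened at all. One nonzero second derivative of the noiseless rollout, taken along a noise direction, puts a system in that case.

The difficulty is that the likelihood is a nested integral with no closed form, and a sensor that reads few coordinates may meet a nonlinearity only many steps after the noise does. We let the sensor variance tend to infinity, so that the rescaled likelihood becomes a moment generating function. At the origin, that function does not depend on the initial state. A bounded cross-Hessian rank forces the origin to lie on a large complex analytic set of points with the same property. Along this set the Gaussian integrals can be undone one at a time, which forces the signal to be Gaussian. Analyticity in the variance then returns the conclusion to finite noise.

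Section 2 states the dichotomy and Section 3 applies it to four programs. Section 4 transfers the lower bound to filters. Under two further regularity assumptions it holds for a generic prior, and if readings can be missing, the filter's dimension is unbounded at every sensor variance.

## 2 IDENTIFICATION FROM THE CROSS-HESSIAN OF THE LIKELIHOOD

Write the system as

$$X_{t}=F(X_{t-1})+\xi_{t},\qquad Y_t=h(X_t)+\sqrt\tau\,v_t,\qquad t\ge1, \tag{1}$$

with $X_t\in\mathbb R^n$ and $Y_t\in\mathbb R^p$. The noises $\xi_t\sim N(0,Q)$ and $v_t\sim N(0,I_p)$ are independent, and $\tau>0$. The covariance $Q$ is any positive semidefinite matrix, and we call its range $\mathcal N$ the space of *noise directions*. Any other nonsingular sensor covariance reduces to (1) by a linear change of $h$. We assume throughout:

**(H)** *$F$ and $h$ are continuous. There is a constant $C$ such that $|F(x)|+|h(x)|\le C(1+|x|)$ for all $x$, and every $z\in\mathbb R^n$ equals $F(x)$ for some $x$ with $|x|\le C(1+|z|)$.*

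The conditions on $F$ hold for every bi-Lipschitz homeomorphism, hence for the flow of a Lipschitz vector field. By Brouwer's theorem they also hold for an invertible linear map plus any bounded continuous map.

Let $S=(h(X_1),\dots,h(X_T))\in\mathbb R^{pT}$ be the *signal*, and write $\mathbb E_x$ for expectation given $X_0=x$. For $\lambda\ge0$ put

$$Z^T_\lambda(\eta,x):=\mathbb E_x\exp\big(\eta\cdot S-\tfrac\lambda2|S|^2\big). \tag{2}$$

The likelihood of a record $y$ is $Z^T_{1/\tau}(y/\tau,x)$ times a factor free of $x$. A statistic $\phi:\mathbb R^{pT}\to\mathbb R^k$ is *sufficient for the initial state* if any two records with the same value of $\phi$ have proportional likelihood functions. In the terms of Anonymous (2027), $\phi$ is an offset-refined interface of the log-likelihood, with the record as context and the initial state as probe. Define

$$r_T(\lambda):=\max_{\eta\in\mathbb R^{pT}}\ \dim\operatorname{span}\big\{\nabla_\eta\log Z^T_\lambda(\eta,x)-\nabla_\eta\log Z^T_\lambda(\eta,0):x\in\mathbb R^n\big\}. \tag{3}$$

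When the likelihood is twice continuously differentiable, this is the largest rank of its stacked cross-Hessian. The form (3) needs no derivative in $x$.

**Proposition 2.1 (Rank bound).** *Every continuous statistic $\phi:\mathbb R^{pT}\to\mathbb R^k$ that is sufficient for the initial state has $k\ge r_T(1/\tau)$.*

Bounds of this kind go back to Barankin & Katz (1959). The work lies in evaluating the rank. We call the system **Gaussian of finite order** if both of the following hold.

- **(G1)** For every initial state and every $T$, the signal $S$ is Gaussian, possibly degenerate.
- **(G2)** The functions $h_i\circ F^j$, for $1\le i\le p$ and $j\ge0$, span a space of finite dimension $m$ modulo constants.

**Theorem 2.2 (One number per reading).** *Assume (H), and assume that the system is not Gaussian of finite order. There is a countable set $\mathcal T\subset(0,\infty)$ such that*

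$$r_T(1/\tau)\ \ge\ T\qquad\text{for all }\tau\notin\mathcal T\text{ and all }T\ge1 .$$

*For these $\tau$, every continuous statistic of $T$ readings that is sufficient for the initial state has at least $T$ coordinates.*

For a scalar sensor the record itself attains the bound. The converse needs the noise to spread. We say that *the noise reaches every state* if the law of $X_t$ has full support for some $t\ge1$ and some initial state. This holds when $Q$ is nonsingular, and also for the pendulum and point mass below, whose noise enters only the velocity.

**Theorem 2.3 (Converse).** *Assume (H). If the system is Gaussian of finite order and the noise reaches every state, then for every $\tau$ and $T$ some linear statistic with at most $m$ coordinates is sufficient for the initial state.*

Condition (G1) concerns laws, but its failure can be read from the noiseless program.

**Proposition 2.4 (A test without expectations).** *Assume (H). If (G1) holds, then every $h\circ F^j$, $j\ge0$, is affine on every coset of $\mathcal N$. If $Q$ is nonsingular, the system is Gaussian of finite order exactly when there is a linear map $\Lambda:\mathbb R^n\to\mathbb R^m$, with $m\le n$, such that*

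$$\Lambda F(x)=A\Lambda x+b,\qquad h(x)=H\Lambda x+c \tag{4}$$

*for some matrices $A,H$ and vectors $b,c$.*

The exceptional set in Theorem 2.2 cannot be removed.

**Example 2.5 (An exceptional variance).** Take $n=2$ and $Q=\operatorname{diag}(1,0)$. Put $\theta=\frac32+\frac12\sin x_2$ and $q=3\theta-1-\theta^2>0$, and let

$$F(x)=(\theta x_1,\,x_2),\qquad h(x)=\sqrt q\,x_1 .$$

Hypothesis (H) holds, and (G2) fails because $h\circ F^j=\sqrt q\,\theta^jx_1$. Yet five numbers suffice at $\tau=1$.

To see this, let $Ly=(0,y_1,\dots,y_{T-1})$, and let $M$ be the tridiagonal matrix with entries $(-1,3,-1)$. The vector $Y-\theta LY$ is Gaussian with mean $\theta h(x)e_1$ and covariance $\theta M-\theta^2e_1e_1^\top$. The inverse of this covariance is a combination of $M^{-1}$ and $M^{-1}e_1e_1^\top M^{-1}$. The likelihood therefore depends on $y$ only through

$$y^\top M^{-1}y,\quad y^\top M^{-1}Ly,\quad (Ly)^\top M^{-1}Ly,\quad e_1^\top M^{-1}y,\quad e_1^\top M^{-1}Ly .$$

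Appendix A proves the results of this section.

## 3 READING THE TEST ON FOUR PROGRAMS

Our first program is a pendulum with step $0<\delta<1$, so that $F(q,v)=(q+\delta v,\ v-\delta\sin q)$. The noise enters the velocity and the sensor reads the angle $q$. The functions $h$, $h\circ F$ and $h\circ F^2$ are all affine in $v$. The next one is not, since

$$\partial_v^2\,(h\circ F^3)=\delta^4\sin(q+\delta v).$$

By Proposition 2.4 and Theorem 2.2, the smallest continuous sufficient statistic of $T$ readings has exactly $T$ coordinates, at all but countably many sensor variances.

The second is a damped planar point mass with invertible linear dynamics and gusts on its velocity. With a position sensor it satisfies (4), and four numbers suffice. With a sensor that reads the distance to a target, $h\circ F$ is not affine in the velocity, and the count is $T$ outside a countable set of variances.

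The third is the robot arm read by Anonymous (2027), with fixed segment lengths. Let its joint angles follow a nonsingular Gaussian random walk, and let the sensor report the distance from the shoulder to the end. The deterministic function has a two-dimensional interface across its segments. Across time there is no such saving. The sensor is bounded and not constant, so it is not affine, and Theorem 2.2 applies.

The fourth shows that nonlinearity can survive singular noise. Let $\psi:\mathbb R\to\mathbb R$ be increasing and bi-Lipschitz. Take $F(q,v)=(\psi^{-1}(\psi(q)+v),\,v)$ and $h=\psi(q)$, with noise on $v$. The pair $(\psi(q),v)$ evolves linearly and $h\circ F^j=\psi(q)+jv$, so Theorem 2.3 gives a statistic with two coordinates.

## 4 FROM THE INITIAL STATE TO THE FILTER

A planner usually wants the present state rather than the initial one. If its summary must serve every prior, one conditional mean already costs the whole of Theorem 2.2. Conditional laws below are given by Bayes' formula at every record.

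**Corollary 4.1 (One decision under every prior).** *Assume the hypotheses of Theorem 2.2 and let $\tau\notin\mathcal T$. Let $g$ be bounded, continuous and not constant. Suppose that $\phi:\mathbb R^{pT}\to\mathbb R^k$ is continuous and that, for every prior on $X_0$ with at most two atoms, $\mathbb E[g(X_T)\mid Y=y]$ depends on $y$ only through $\phi(y)$. Then $k\ge T$.*

This conditional mean is the optimal action under the loss $(u-g(X_T))^2$. Under (4), by contrast, $2m$ linear statistics give the conditional law of $\Lambda X_T$ for every prior, as in Makowski (1986). The likelihood of $X_0$ needs $m$ of them, and the mean of the Gaussian law of $\Lambda X_T$ given $(X_0,Y)$ needs $m$ more.

The classical filter is allowed to depend on the prior. The next theorem shows that this freedom typically gains nothing. A property holds for a *generic prior* if it holds on a dense $G_\delta$ set of probability densities in the $L^1$ metric.

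**Theorem 4.2 (The dimension of the exact filter).** *Assume the hypotheses of Theorem 2.2. Assume also that $F$ is bi-Lipschitz and that some coordinate of $h$ has level sets of Lebesgue measure zero.*

1. ***(Every reading present.)*** *Let $\tau\notin\mathcal T$. For a generic prior and every $T$, a continuous statistic of $Y_1,\dots,Y_T$ that determines the conditional law of $X_T$ has at least $T$ coordinates.*
2. ***(Missing readings.)*** *Let $\tau>0$ be arbitrary. For a generic prior and every $k$, there are a horizon $T$ and a set $\omega\subseteq\{1,\dots,T\}$ such that no continuous statistic of $(Y_t)_{t\in\omega}$ with $k$ coordinates determines the conditional law of $X_T$ given those readings.*

The statistics may depend on the prior and need not be recursive. In particular, the bounds cover every recurrent filter with continuous updates. They do not hold for every prior, because a partial sensor can fail to see a nonlinearity that preserves the current belief.

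**Example 4.3 (An exceptional prior).** Write $x=(a,w)\in\mathbb R\times\mathbb R^2$ and take $h(x)=a$. Let $\Psi$ rotate $w$ by an angle $\vartheta(|w|)$, where $\vartheta$ is a nonzero smooth function with compact support in $(0,\infty)$. Put

$$A=\tfrac14(I_3+e_1e_2^\top),\qquad Q=I_3-AA^\top,\qquad F(a,w)=A\,(a,\Psi(w)).$$

The map $F$ is bi-Lipschitz, $Q$ is nonsingular and $h\circ F$ is not affine, so Theorem 4.2 applies.

Under the prior $N(0,I_3)$, however, one number suffices at every $\tau$. By induction, $(a_0,\dots,a_t,w_t)$ is Gaussian, $X_t\sim N(0,I_3)$, and $w_t$ is independent of $(a_0,\dots,a_t)$. Indeed, $\Psi$ preserves such a joint law, and the linear step preserves these properties because $Ae_1=e_1/4$. The conditional law of $X_T$ is therefore determined by the conditional mean of $a_T$.

Appendix B proves Corollary 4.1 and Theorem 4.2.

## 5 RELATED WORK: BASELINES AND POSITIONING

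Closest in aim is the theory of finite-dimensional filters in discrete time. Sawitzki (1981) and Ferrante & Runggaldier (1990) tie such filters, under regularity assumptions, to exponential families, following the theorem of Koopman (1936) and Pitman (1936) for independent samples. Ferrante (1991) derives a necessary form for the recursion, and Runggaldier & Spizzichino (2001) give sufficient conditions through Laplace transforms. These results constrain the conditional laws or their update, whereas ours gives a test on $F$ and $h$ and a count at each horizon. Lévine & Pignié (1986) treat dynamics without process noise, where finiteness is governed by a function space like the one in (G2). We know of no earlier classification that allows an arbitrary partial sensor together with process noise of arbitrary rank.

In continuous time, Brockett (1981) proposed to classify filters through the Lie algebra of the filtering equation. That line includes the nonlinear filters of Beneš (1981), the nonexistence theorems of Hazewinkel et al. (1983) and Chaleyat-Maurel & Michel (1984), and the classification at maximal rank (Yau, 2003). Work at lower rank continues (arXiv:2612.24645). Those arguments use brackets of differential operators. A step of (1) is an integral operator, and our proof uses no Lie algebra.

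Several ingredients are borrowed. The use of payoff differences as interface coordinates follows Anonymous (2027). Passing from a zero-free entire function to a Gaussian law is the device of Cramér (1936). Appendix B uses the argument of Flanders (1962) for spaces of operators of bounded rank. Example 2.5 rests on the familiar fact that autoregressions with a fixed moving-average part have finite sufficient statistics (see Dickinson, 1982). The step we believe new is to study the complex fiber of the likelihood at infinite sensor variance and to undo the dynamics along it.

## 6 LIMITATIONS AND SCOPE

The lower bounds concern exact continuous statistics. Some regularity is needed, since a Borel bijection encodes any record in one number. We give no rate at which approximate summaries improve with their dimension.

Hypothesis (H) excludes superlinear growth. Its surjectivity clause cannot simply be dropped, because a constant $F$ forgets the initial state whatever the sensor. We also do not classify the Gaussian systems of finite order whose noise fails to reach every state.

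Example 2.5 has singular process noise, and we do not know whether an exceptional variance can occur when $Q$ is nonsingular. Theorem 4.2 does not decide whether a particular prior is exceptional. Controls enter our results only by being held at a constant value, which transfers the lower bounds to any summary that must serve every control sequence.

## 7 CONCLUSION

The cross-Hessian rank of a likelihood can be bounded without evaluating the likelihood. For additive Gaussian noise under (H), a system that is not Gaussian of finite order needs at least one number per reading, at all but countably many sensor variances. With nonsingular process noise, the systems that escape this conclusion are exactly those whose observed part is linear. Still open are approximation rates, non-Gaussian noise, and exceptional variances in the nonsingular case.

## A PROOFS FOR IDENTIFICATION FROM THE LIKELIHOOD

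We use the Borsuk–Ulam theorem, and Hadamard's theorem that a zero-free entire function bounded by $Ce^{C|u|^2}$ is the exponential of a polynomial of degree at most two. We also use three standard facts about complex analytic sets (Chirka, 1989; Grauert & Remmert, 1984). Here $\dim_a$ denotes local complex dimension at $a$.

- **(C1)** The common zero set of any collection of holomorphic functions on an open subset of $\mathbb C^N$ is analytic. It is locally cut out by finitely many of them, and it is locally path-connected.
- **(C2)** If a holomorphic map on an open subset of $\mathbb C^N$ has rank at most $r$ everywhere, each fiber has dimension at least $N-r$ at each of its points.
- **(C3)** A holomorphic map $f:V\to V'$ of analytic sets satisfies $\dim_aV\le\dim_af^{-1}(f(a))+\dim_{f(a)}V'$.

### A.1 Ranks of Families

A *family* is a collection $v=(v_i)_{i\in I}$ of real-analytic functions on $\mathbb R^N$ with a positive member $v_0$. Its *rank* at $y$ is

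$$\dim\operatorname{span}\{v(y),\partial_1v(y),\dots,\partial_Nv(y)\}-1,$$

with the span taken in $\mathbb R^I$. This equals the dimension spanned by the gradients of the ratios $v_i/v_0$. By analyticity, the maximal rank is attained on a dense open set.

Under (H) we have $|S|\le C_T(1+|x|+\sum_t|\xi_t|)$. Hence $Z^T_\lambda$ is entire in $\eta$ and continuous in $x$. The family $(Z^T_\lambda(\cdot,x))_x$ has maximal rank $r_T(\lambda)$.

**Lemma A.1.** *Let $v$ be a family of maximal rank $r$.*

1. *If $\phi:\mathbb R^N\to\mathbb R^k$ is continuous and $\phi(y)=\phi(y')$ implies that $v(y)$ and $v(y')$ are proportional, then $k\ge r$.*
2. *Split the variables as $(a,b)$, and suppose that $v(\cdot,b^0)$ has rank $r$ at $a^0$. Then near $(a^0,b^0)$ we have $v(a,b)=c(a,b)\,v(\alpha(a,b),b^0)$, where $c>0$ and $\alpha$ are smooth and $\alpha(a^0,b^0)=a^0$.*

*Proof.* For part 1, let $U$ consist of $r$ ratios with independent gradients at some point. Then $U$ is injective on a small closed $r$-dimensional disc. If $k<r$, the Borsuk–Ulam theorem gives antipodal boundary points with the same value of $\phi$. They have the same value of $U$, a contradiction.

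For part 2, choose $U$ with independent $a$-gradients at $(a^0,b^0)$, and take a coordinate box whose first $r$ coordinates are $U$. The gradient of every ratio lies in the span of the gradients of $U$, so on this box every ratio is a function of $U$. Let $\alpha$ be $U$ followed by a local section of $U(\cdot,b^0)$ through $a^0$. ∎

Part 1 proves Proposition 2.1.

### A.2 Undoing the Dynamics

Let $\mathcal E$ be the space of continuous complex functions on $\mathbb R^n$ bounded by $Ce^{C|x|}$ for some $C$. Define $Pg(z):=\mathbb E\,g(z+\xi_1)$ on $\mathcal E$. Give $\mathcal N$ the inner product in which $\xi_1$ is standard. For $e\in\mathcal N$ and $u\in\mathbb R$,

$$Pg(z+ue)=\mathbb E\big[g(z+\xi_1)\exp\big(u\langle e,\xi_1\rangle-\tfrac12u^2\langle e,e\rangle\big)\big]. \tag{5}$$

The right side is entire in $u$ and bounded by $Ce^{C|u|^2}$. By uniqueness of Laplace transforms on each coset, (5) also shows that $P$ is injective on $\mathcal E$.

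Let $\mathcal A$ be the space of continuous complex functions of linear growth that are affine on every coset of $\mathcal N$. For $a\in\mathcal A$ write $a(z+e)=a(z)+Da(z)e$. The slope $Da$ is continuous and constant on cosets. It is also bounded, as one sees by letting $e$ tend to infinity along a ray in the growth bound. The function

$$\Gamma(a,a')(z):=\mathbb E\big[(Da(z)\xi_1)(Da'(z)\xi_1)\big]$$

is therefore continuous, bounded and constant on cosets, and it is bilinear in $(a,a')$. The Gaussian integral gives

$$Pe^{a}=e^{a+\Gamma(a,a)/2}\qquad(a\in\mathcal A). \tag{6}$$

For $\eta=(\eta_1,\dots,\eta_T)\in\mathbb C^{pT}$ define functions in $\mathcal E$ by

$$g^\eta_{T+1}=1,\qquad g^\eta_t=e^{\eta_t\cdot h}\,\big((Pg^\eta_{t+1})\circ F\big). \tag{7}$$

Thus $g_t^\eta(x)=\mathbb E[\exp\sum_{i\ge t}\eta_i\cdot h(X_i)\mid X_t=x]$ and $Z^T_0(\eta,\cdot)=(Pg^\eta_1)\circ F$. Put

$$\mathcal W_T:=\big\{\eta\in\mathbb C^{pT}:\ g^\eta_t(z+e)\,g^\eta_t(z-e)=g^\eta_t(z)^2\ \text{ for all }t\le T,\ z\in\mathbb R^n,\ e\in\mathcal N\big\}.$$

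This set is analytic by (C1), and it contains $0$.

Call a collection $(b_s)_{s\in[0,1]}$ of complex functions an *admissible path* if $b_0=0$, each map $s\mapsto b_s(x)$ is continuous, and all the $b_s$ lie in one finite-dimensional space of continuous functions of linear growth. The map $s\mapsto b_s$ is then continuous into that space.

**Lemma A.2.** *Let $(a_s)$ be an admissible path of functions on $\mathbb R$. Suppose that each $e^{a_s}$ extends to an entire function $f_s$ bounded by $C_se^{C_s|u|^2}$. Then every $a_s$ is affine.*

*Proof.* Let $V$ be the span of the $a_s$. Each $a_s$ is a continuous logarithm of $f_s$ on $\mathbb R$, so $a_s'=f_s'/f_s$ extends meromorphically to $\mathbb C$. Hence $a'$ extends meromorphically for every $a\in V$.

Fix $u_0\in\mathbb C$. The residue of $a'$ at $u_0$ is a linear functional on the finite-dimensional space $V$, so it is continuous along the path. Its value at $a_s$ is the order of vanishing of $f_s$ at $u_0$. This is an integer, and it equals zero at $s=0$, so it equals zero for every $s$.

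Thus $f_s$ has no zeros. By Hadamard's theorem $a_s$ is a polynomial, and linear growth makes it affine. ∎

The next lemma is the central step. It carries an exponential form of the generating function through every stage of (7).

**Lemma A.3.** *Let $\eta(s)$, $s\in[0,1]$, be a continuous path in $\mathbb C^{pT}$ with $\eta(0)=0$. If $Z^T_0(\eta(s),\cdot)=e^{b_s}$ for an admissible path $(b_s)$, then $\eta(s)\in\mathcal W_T$ for every $s$.*

*Proof.* Write $g^s_t$ for $g_t^{\eta(s)}$. Suppose, for some $t\le T$, that $(Pg^s_t)\circ F=e^{b_s}$ with $(b_s)$ admissible. For $t=1$ this is the hypothesis. We show that $g_t^s\in\exp\mathcal A$ and that the same supposition holds at $t+1$.

*Step 1: remove $F$.* Since $F$ is onto, the continuous function $(s,z)\mapsto Pg^s_t(z)$ has no zeros on $[0,1]\times\mathbb R^n$. It equals $1$ at $s=0$, so it has a continuous logarithm $a_s(z)$ with $a_0=0$. For each $x$, both $a_s(F(x))$ and $b_s(x)$ are continuous logarithms of the same function of $s$, and both vanish at $s=0$. Hence $a_s\circ F=b_s$.

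Composition with $F$ is injective, so the $a_s$ span a finite-dimensional space. The bound on preimages in (H) gives them linear growth. Thus $(a_s)$ is admissible.

*Step 2: remove $P$.* By (5) and Lemma A.2, each $a_s$ is affine on every line with direction in $\mathcal N$. Therefore $a_s\in\mathcal A$. Put

$$w_s:=a_s-\tfrac12\Gamma(a_s,a_s).$$

Then $w_s\in\mathcal A$ and $Dw_s=Da_s$, so (6) gives $Pe^{w_s}=e^{a_s}=Pg^s_t$. Injectivity of $P$ yields $g^s_t=e^{w_s}$.

*Step 3: continue.* The path $(w_s)$ is admissible, because $\Gamma$ is bilinear and its values are bounded functions. By (7), $(Pg^s_{t+1})\circ F=\exp(w_s-\eta_t(s)\cdot h)$, and this exponent is again admissible.

By induction every $g^s_t$ lies in $\exp\mathcal A$, and so satisfies the equations that define $\mathcal W_T$. ∎

### A.3 Gaussian Signals

**Lemma A.4.** *Condition (G1) holds if and only if $\mathcal W_T=\mathbb C^{pT}$ for every $T$. In that case, for real $\eta$ we have $\log g^\eta_t=l_t+q_t$, where $l_{T+1}=q_{T+1}=0$ and*

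$$l_t=\eta_t\cdot h+l_{t+1}\circ F,\qquad q_t=\big(q_{t+1}+\tfrac12\Gamma(l_{t+1},l_{t+1})\big)\circ F. \tag{8}$$

*For $t\ge1$, the function $l_t$ lies in $\mathcal A$, and $q_t$ is bounded and constant on cosets of $\mathcal N$. Using (8) at $t=0$ with $\eta_0:=0$, we also have $\log Z^T_0(\eta,\cdot)=l_0+q_0$.*

*Proof.* For real $\eta$, the functions $\log g^\eta_t$ and $\log Z^T_0(\eta,\cdot)$ are continuous. They have linear growth, by the bound on $|S|$ from above and by Jensen's inequality from below.

Assume (G1) and let $\eta$ be real. Then $\log Z^T_0(s\eta,\cdot)=sf_1+s^2f_2$ for two functions $f_1,f_2$. Taking $s=\pm1$ shows that both are continuous with linear growth. Lemma A.3 gives $\eta\in\mathcal W_T$. The entire functions that define $\mathcal W_T$ thus vanish on $\mathbb R^{pT}$, and hence everywhere.

Conversely, assume that $\mathcal W_T=\mathbb C^{pT}$ and let $\eta$ be real. Each $\log g^\eta_t$ is continuous and midpoint-affine on cosets, so it lies in $\mathcal A$. We argue downward in $t$, noting that $l_t$ is linear and $q_t$ is homogeneous quadratic in $\eta$.

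If the claims hold at $t+1$, then $Dq_{t+1}=0$. Equations (6) and (7) then give $\log g^\eta_t=l_t+q_t$, with $q_t$ bounded. Replacing $\eta$ by $-\eta$ shows that $-l_t+q_t$ also lies in $\mathcal A$. Hence both $l_t$ and $q_t$ lie in $\mathcal A$, and $q_t$, being bounded, is constant on cosets.

One more application of (6) gives $\log Z_0^T(\eta,\cdot)=l_0+q_0$. This is a quadratic polynomial in $\eta$, so $S$ is Gaussian. ∎

Under (G1), the lemma shows that the mean of the signal is the noiseless rollout,

$$\mu(x):=\mathbb E_xS=\big(h\circ F(x),\dots,h\circ F^T(x)\big). \tag{9}$$

*Proof of Proposition 2.4.* Under (G1), the function $l_1=\sum_t\eta_t\cdot h\circ F^{t-1}$ lies in $\mathcal A$ for all $T$ and all real $\eta$. This is the first claim.

If $Q$ is nonsingular, the constants and the $h_i\circ F^j$ therefore span a space of affine functions that is closed under composition with $F$. Taking the rows of $\Lambda$ to be a basis of their linear parts gives (4). Conversely, (4) makes $\Lambda X_t$ a linear Gaussian system, which gives (G1) and (G2). ∎

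### A.4 The Lower Bound

*Proof of Theorem 2.2.* Write $r_T:=r_T(0)$, with $Z_0^0:=1$ and $r_0:=0$.

*Step 1: $\dim_0\mathcal W_T\ge pT-r_T$.* Take a ball about $0$ in $\mathbb C^{pT}$ on which $Z^T_0(\eta,0)$ has a holomorphic logarithm vanishing at $0$. Let $\mathcal Z$ be the common zero set in this ball of the functions

$$R_x(\eta):=Z^T_0(\eta,x)/Z^T_0(\eta,0)-1,\qquad x\in\mathbb R^n .$$

It contains $0$. By (C1), near $0$ it is a fiber of a map $(R_{x_1},\dots,R_{x_M})$. The Jacobian minors of this map of order $r_T+1$ vanish at real points, and hence identically. By (C2), $\dim_0\mathcal Z\ge pT-r_T$.

Again by (C1), every point of $\mathcal Z$ near $0$ is joined to $0$ by a path in $\mathcal Z$. Along such a path, $Z^T_0(\eta(s),\cdot)$ is the exponential of a constant that depends continuously on $s$ and starts at $0$. Lemma A.3 puts the path in $\mathcal W_T$. Thus $\mathcal Z\subseteq\mathcal W_T$ near $0$, which proves the claim.

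*Step 2: $r_T$ is unbounded.* Suppose first that (G1) fails. By Lemma A.4, some $\mathcal W_J$ is a proper analytic subset of $\mathbb C^{pJ}$, so $\dim_0\mathcal W_J\le pJ-1$.

By (7), forgetting the first $J$ blocks of $\eta$ maps $\mathcal W_{J+T}$ into $\mathcal W_T$. The fiber over $0$ is $\mathcal W_J\times\{0\}$, because a zero tail makes $g_{J+1}^\eta=1$. By (C3) and induction,

$$\dim_0\mathcal W_{jJ}\le j(pJ-1)\qquad\text{for all }j\ge1.$$

Step 1 now gives $r_{jJ}\ge j$.

Suppose instead that (G1) holds and (G2) fails. At $\eta=0$, the span in (3) is that of the vectors $\mu(x)-\mu(0)$. By (9), its dimension is unbounded in $T$.

*Step 3: $r_T\ge T$.* Since $Z^{T+1}_0((\eta,0),\cdot)=Z^T_0(\eta,\cdot)$, the sequence $r_T$ is nondecreasing. Suppose that $r_{T+1}=r_T$. Apply part 2 of Lemma A.1, taking $b$ to be the last block and $b^0=0$. On a nonempty open set of $\zeta$ it gives

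$$Z^{T+1}_0(\zeta,\cdot)=c(\zeta)\,Z^T_0(\alpha(\zeta),\cdot).$$

Applying the linear map $g\mapsto(P(e^{\theta\cdot h}g))\circ F$ yields

$$Z^{T+2}_0((\theta,\zeta),\cdot)=c(\zeta)\,Z^{T+1}_0((\theta,\alpha(\zeta)),\cdot)\qquad(\theta\in\mathbb R^p).$$

The left family thus has rank at most $r_{T+1}$ on an open set, so $r_{T+2}=r_{T+1}$. One equality therefore makes the sequence eventually constant, contrary to Step 2. Hence $r_T$ is strictly increasing, and $r_T\ge T$.

*Step 4: return to finite variance.* Fix $T$. Choose a real $\eta$, initial states $x_1,\dots,x_T$, and a $T\times T$ minor $\Delta_T(\lambda)$ of the corresponding vectors in (3), such that $\Delta_T(0)\ne0$.

By dominated convergence, $\Delta_T$ is continuous on $[0,\infty)$. It is real-analytic on $(0,\infty)$, because (2) is holomorphic for $\operatorname{Re}\lambda>0$ and positive at real arguments. It is nonzero for small $\lambda$, so its positive zeros are isolated. The set

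$$\mathcal T:=\{\tau>0:\ \Delta_T(1/\tau)=0\text{ for some }T\}$$

is therefore countable, and $r_T(1/\tau)\ge T$ outside it. Proposition 2.1 gives the bound on statistics. ∎

### A.5 The Converse

*Proof of Theorem 2.3.* Fix $T$ and write $S\sim N(\mu(x),\Sigma(x))$. Let $M\subseteq\mathbb R^{pT}$ be the span of the vectors $\mu(x)-\mu(0)$. By (9), $\dim M\le m$.

*The covariance varies only within $M$.* Choose $x_0$ and $t_0\ge1$ such that $X_{t_0}$ has full support when $X_0=x_0$. Apply Lemma A.4 with horizon $t_0+T$ and $\eta=(0,\zeta)$, where $\zeta\in\mathbb R^{pT}$. Then $q_{t_0}=\frac12\zeta^\top\Sigma\zeta$, and $l_t=(\zeta\cdot\mu)\circ F^{t_0-t}$ for $t\le t_0$.

For $t\ge1$, the functions $q_t$ and $\Gamma(l_t,l_t)$ are constant on cosets, and $X_t\in F(X_{t-1})+\mathcal N$. Hence (8) telescopes along each trajectory:

$$2q_0(x_0)=\zeta^\top\Sigma(X_{t_0})\,\zeta+\sum_{t=1}^{t_0}\Gamma(l_t,l_t)(X_t).$$

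Adding a vector $\zeta'\perp M$ to $\zeta$ changes each $l_t$ in the sum by a constant, which leaves the sum unchanged. By polarization, $\zeta^\top\Sigma(X_{t_0})\zeta'$ is not random. Since $\Sigma$ is continuous and $X_{t_0}$ has full support, $\Sigma(x)\zeta'$ does not depend on $x$. The symmetric matrix $\Sigma(x)-\Sigma(0)$ therefore has its range in $M$.

*The statistic.* Put $\Omega_x:=\Sigma(x)+\tau I$. Up to a term free of $y$, the log-likelihood ratio of $x$ against $0$ is

$$-\tfrac12y^\top(\Omega_x^{-1}-\Omega_0^{-1})y+y^\top(\Omega_x^{-1}-\Omega_0^{-1})\mu(x)+y^\top\Omega_0^{-1}(\mu(x)-\mu(0)).$$

The symmetric matrix $\Omega_x^{-1}-\Omega_0^{-1}=\Omega_0^{-1}(\Omega_0-\Omega_x)\Omega_x^{-1}$ has its range in $\Omega_0^{-1}M$. The ratio thus depends on $y$ only through its orthogonal projection on $\Omega_0^{-1}M$, a space of dimension at most $m$. ∎

## B PROOFS FOR FILTERS

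Fix $\lambda=1/\tau$ and rescale each reading by $\lambda$. Let $D_\theta$ denote multiplication by the bounded positive function $\exp(\theta\cdot h-\frac\lambda2|h|^2)$. A *pattern* is a horizon $T$ together with a set $\omega\subseteq\{1,\dots,T\}$ of reading times. For a record $y=(y_t)_{t\in\omega}$ put

$$\mathcal K_y^*g(x):=\mathbb E_x\Big[g(X_T)\prod_{t\in\omega}\exp\big(y_t\cdot h(X_t)-\tfrac\lambda2|h(X_t)|^2\big)\Big].$$

This operator is built from the $D_{y_t}$, from $P$, and from composition with the surjection $F$. It is therefore injective on $\mathcal E$. When every reading is present, $\mathcal K_y^*1=Z^T_\lambda(y,\cdot)$.

*Proof of Corollary 4.1.* Suppose that $\phi(y)=\phi(y')$. Point-mass priors show that

$$f:=\mathcal K^*_yg/\mathcal K^*_y1=\mathcal K^*_{y'}g/\mathcal K^*_{y'}1 .$$

The function $f$ is not constant, because $\mathcal K^*_y(g-c)=0$ would force $g=c$.

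If $f(x)\ne f(x')$, then under the uniform prior on $\{x,x'\}$ the conditional mean determines the posterior weights of the two atoms. So $\mathcal K^*_y1/\mathcal K^*_{y'}1$ takes the same value at $x$ and $x'$. Two points with equal values of $f$ can each be compared with a third point where $f$ differs. The ratio is therefore constant, $\phi$ is sufficient for the initial state, and Theorem 2.2 applies. ∎

Now assume the hypotheses of Theorem 4.2, and let $h_1$ be a coordinate with null level sets. Let $K$ be the transition operator on real $L^1(\mathbb R^n)$, which is push-forward by $F$ followed by convolution with $N(0,Q)$. Push-forward by a bi-Lipschitz homeomorphism is an isomorphism of $L^1$. The convolution is injective, and its range contains every function with a smooth, compactly supported Fourier transform. Thus $K$ is injective with dense range, and so is each $D_\theta$.

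The unnormalized filter started from $\pi$ is $\mathcal K_y\pi$, where

$$\mathcal K_y:=D_{y_T}K\cdots D_{y_1}K$$

and the factors $D_{y_t}$ with $t\notin\omega$ are omitted. This operator is injective, has dense range, and is analytic in $y$. Let $\mathcal B(y)$ be the span of $\mathcal K_y$ and its first derivatives in $y$. For a prior $\pi$, the family $(\int g\,\mathcal K_y\pi)_{g\in L^\infty}$ has rank $\dim\mathcal B(y)\pi-1$.

**Lemma B.1 (From each prior to all priors at once).** *Consider either all patterns, or all patterns with no missing reading. Suppose that $\dim\mathcal B(y)\pi$ has a finite maximum $d$ over these patterns, their records, and all $\pi\in L^1$. Then $\dim\mathcal B(y)\le d$ for each of these patterns and records.*

*Proof.* Suppose that $\mathcal B:=\mathcal B(y)$ has dimension greater than $d$.

*Step 1: an operator of finite rank.* Choose $\pi_0$ to maximize the dimension of $R:=\mathcal B\pi_0$. There is a nonzero $B\in\mathcal B$ with $B\pi_0=0$. Choose $B_i\in\mathcal B$ so that the $B_i\pi_0$ form a basis of $R$.

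For any $\pi$ and small $\epsilon\ne0$, the vectors $B_i(\pi_0+\epsilon\pi)$ remain independent. By maximality, their span contains $B(\pi_0+\epsilon\pi)=\epsilon B\pi$. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $B\pi\in R$.

*Step 2: move the preceding reading.* Choose a pattern, a record $u$ and a function $\pi$ such that $W:=\mathcal B(u)\pi$ has dimension $d$. Appending a step cannot lower this dimension, so we may assume that the last reading is present. The functions $\pi$ that give dimension $d$ form an open set, and $B\mathcal K_u\ne0$ because $\mathcal K_u$ has dense range. We may therefore also assume that $B\rho\ne0$, where $\rho:=\mathcal K_u\pi$.

Add $s$ to the first coordinate of the last reading of $u$. This replaces $\rho$ by $e^{sh_1}\rho$ and $W$ by $e^{sh_1}W$. Now append the record $y$. The span of the resulting filter and its derivatives contains $\mathcal K_y(e^{sh_1}W)$, which already has dimension $d$, so the two spaces coincide. In particular,

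$$B(e^{sh_1}\rho)=\mathcal K_yf_s\qquad\text{with }f_s=e^{sh_1}w_s,\quad w_s\in W .$$

By Step 1, $f_s$ lies in the finite-dimensional space $R_0:=\mathcal K_y^{-1}(R)$. Since $\mathcal K_y$ is injective on $R_0$, the function $f_s$ depends continuously on $s$, and $f_0\neq0$.

*Step 3: too many exponentials.* Let $L:=\dim(R_0+W)$. Choose $s_0,\dots,s_L$ linearly independent over $\mathbb Q$, and so small that all the $f_{s_i}$ are nonzero on a common set of positive measure. For a positive integer $J$, consider the measurable functions

$$\prod_{i=0}^Lf_{s_i}^{\,j_i}\,w_{s_i}^{\,J-j_i}=\exp\Big(h_1\sum_ij_is_i\Big)\prod_{i=0}^Lw_{s_i}^{\,J},\qquad 0\le j_i\le J .$$

A nontrivial real exponential sum has finitely many real zeros, and the level sets of $h_1$ are null. These $(J+1)^{L+1}$ functions are therefore linearly independent. But each is a homogeneous polynomial of degree $(L+1)J$ in a basis of $R_0+W$. Such polynomials span at most $((L+1)J+1)^L$ dimensions, a contradiction for large $J$. ∎

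*Proof of Theorem 4.2.* We begin with a reduction. Suppose that $\dim\mathcal B(y)\pi\ge k+1$ for some $y$ and some $\pi\in L^1$. A determinant that witnesses this is a nonzero continuous homogeneous polynomial in $\pi$. It cannot vanish on a relatively open set of probability densities. Otherwise it would vanish on all of them by convexity, on the positive cone by homogeneity, and then on all differences of positive functions. By part 1 of Lemma A.1, the filter thus needs at least $k$ coordinates for a dense open set of priors. By Baire's theorem, it remains only to bound from below the maximum of $\dim\mathcal B(y)\pi$.

*Part 1.* Let $d_T+1$ be this maximum at horizon $T$ with no missing reading, so that $d_0=0$. The sequence is nondecreasing by injectivity. If it were bounded, Lemma B.1 would bound $\dim\mathcal B(y)$, and hence the rank of $\mathcal K^*_y1=Z^T_\lambda(y,\cdot)$. That would contradict Theorem 2.2.

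The sequence is also concave. At horizon $T+1$, let $V_{[a,b]}$ be the span of $\mathcal K_y\pi$ and its derivatives in $y_a,\dots,y_b$. Choose $(y,\pi)$ such that

$$\dim V_{[1,T+1]}=d_{T+1}+1,\qquad \dim V_{[2,T]}=d_{T-1}+1 .$$

Each equality holds off the zero set of a nonzero analytic function of $(y,\pi)$, so the two can be met together. For the second, this uses the dense range of $D_{y_1}K$ and the injectivity of $D_{y_{T+1}}K$.

The spaces $V_{[1,T]}$ and $V_{[2,T+1]}$ each have dimension at most $d_T+1$. Their sum is $V_{[1,T+1]}$, and their intersection contains $V_{[2,T]}$. Hence $d_{T+1}+d_{T-1}\le2d_T$. An unbounded, nondecreasing, concave sequence of integers increases at every step, so $d_T\ge T$.

*Part 2.* Suppose that $\dim\mathcal B(y)\pi$ is bounded over all patterns. By Lemma B.1, $\dim\mathcal B(y)$ attains a finite maximum $d+1$, at some pattern and some record $y^0$.

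For $j\ge1$, the operators $D_\theta K^j\mathcal K_y$ belong to a longer pattern. Their matrix coefficients thus form a family of rank at most $d$ in $(y,\theta)$. At $(y^0,0)$ the variable $y$ alone gives rank $d$, because $D_0K^j$ is injective. Apply part 2 of Lemma A.1 and cancel the positive function that defines $D_0$. Near $(y^0,0)$ this gives

$$e^{\theta\cdot h}K^j\mathcal K_y=c_j(y,\theta)\,K^j\mathcal K_{\alpha_j(y,\theta)},\qquad\alpha_j(y^0,0)=y^0 .$$

Using these identities for $j=1,\dots,T$ in turn, we obtain, for all small real $\eta$,

$$e^{\eta_T\cdot h}K\cdots e^{\eta_1\cdot h}K\,\mathcal K_{y^0}=c(\eta)\,K^T\mathcal K_{\alpha(\eta)}$$

with $c$ and $\alpha$ smooth. Apply both sides to compactly supported densities and take total masses. The result is an identity of continuous functions,

$$\mathcal K^*_{y^0}\big(Z^T_0(\eta,\cdot)\big)=c(\eta)\,\mathcal K^*_{\alpha(\eta)}1 .$$

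The right side has rank at most $d$ in $\eta$. The operator $\mathcal K^*_{y^0}$ is injective on $\mathcal E$ and commutes with derivatives in $\eta$. Hence $r_T(0)\le d$ for every $T$, which contradicts Step 2 in the proof of Theorem 2.2. ∎
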